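# A Doubly Exponential Speed Limit for Solving Problems of Search Theory with Bounded Exponentials and Few Logarithms

Claude

*Autonomous unpublished manuscript*

Zhang solves Koopman's search problem by a superlinearly convergent Newton-type algorithm built from arithmetic, square roots, exponentials, and comparisons. We bound how much faster any algorithm using these operations at unit cost can be. For almost every instance whose optimal plan searches $p\ge2$ boxes, an algorithm that takes at most $p-2$ logarithms and keeps the arguments of its exponentials bounded has error at least $\exp(-2^{CT^3})$ after $T$ operations, for all large $T$. The number of logarithms is sharp, since $p-1$ give the exact solution. With $n$ boxes, Zhang's algorithm attains $\exp(-2^{\Omega(T/n)})$ near a strictly complementary solution. We do not know whether the power 3 can be lowered to 1.

## 1. Introduction

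Koopman's search problem [1, 2] is

$$\max\Big\{\sum_{i=1}^n a_i\big(1-\exp(-b_ix_i)\big):\ \mathbf x\in\mathbb R^n_+,\ \sum_{i=1}^n x_i=c\Big\},\tag{1}$$

with positive data $\mathbf a,\mathbf b,c$. Its unique solution $\mathbf x^*$ divides $c$ units of time among $n$ boxes. Let $p$ be the number of boxes with $x_i^*>0$. In response to a remark of Patriksson [2], Zhang [3] gave a smoothing Newton algorithm for (1) with global and superlinear convergence. We ask whether the same operations, arranged differently, could give finite termination or a rate of a faster kind, such as a triply exponential one.

The known lower bounds do not decide this. Paterson [4] and Kung [5] bound the order of rational iterations. Renegar [6] showed that approximating polynomial zeros within $\varepsilon$ takes $\Omega(\log\log(1/\varepsilon))$ arithmetic operations, and Hochbaum [7] transferred this bound to resource allocation. These results, like those of Cucker and Grigoriev [8], concern algebraic computations. They do not cover an algorithm that evaluates the objective of (1) or its derivative. Grigoriev and Vorobjov [9] allow transcendental operations, but treat exact membership tests. Oracle bounds for root finding [10, 11] hide the function from the algorithm, whereas in (1) it is known.

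We prove the following results for real-number algorithms with arbitrary constants and unit-cost operations $+,-,\times,\div,\sqrt{\ },\exp,\ln$ and comparisons.

(i) Suppose that at most $p-2$ logarithms are taken and that the arguments of $\exp$ stay bounded, or even below $\exp(2^{T^3})$ in modulus during the first $T$ operations. Then, for almost every instance, the error is at least $\exp(-2^{CT^3})$ for all large $T$ (Theorem 12). For fixed $n$, the corresponding worst-case bound is $\Omega((\log\log(1/\varepsilon))^{1/3})$ operations (Corollary 13).

(ii) For two boxes, consider an iteration step of $T$ operations with no tests, no logarithms, and no divisor or radicand vanishing at the solution. Its order is at most $2^{O(T\log T)}$, and repeating Zhang's step gives order $2^{\Omega(T)}$ (Theorem 14).

(iii) If one of two boxes is given a quadratic return, a bound of the same form holds with any number of logarithms, again for bounded arguments of $\exp$ (Theorem 15).

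To our knowledge, these are the first bounds of the Renegar–Hochbaum type that allow transcendental operations. Results (i) and (iii) come from a quantitative form of Liouville's theory of elementary functions [12]. Replacing a function by finitely many derivatives is familiar from zero testing [13], and Binyamini [14] combines this idea with arithmetic height bounds. The difficulty here is that constants and intermediate values may be arbitrarily large or small, so that a computation can magnify an arbitrarily deep cancellation. Lemmas 8 and 9 deal with this.

Section 2 describes the model and two upper bounds. Section 3 proves the main estimate, Section 4 applies it, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, measure means Lebesgue measure, and discs are open discs in $\mathbb C$. The letter $C$ denotes a positive absolute constant, which may differ between statements.

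## 2. Model Description

We first fix the class of algorithms.

*Definition 1.* An *algorithm* is a possibly infinite rooted tree. A computation node has at most one child. It produces a real constant attached to the node, or one of

$$u\pm v,\quad uv,\quad 1/u,\quad \sqrt u,\quad \exp u,\quad \ln u,$$

where $u,v$ are inputs or numbers produced earlier on the path. A test node has two children and branches on whether $u>0$. Each node costs one operation and designates some available numbers as the current answer. A superscript $[T]$ denotes the answer after $T$ operations, or the final answer if the run ends earlier.

*Definition 2.* A run is *$(T,B,\ell)$-admissible* if its first $T$ operations are defined over $\mathbb R$, include at most $\ell$ logarithms, and apply $\exp$ only to numbers in $[-B,B]$.

With $r_i=s-a_ib_i\exp(-b_ix_i)$, the optimality conditions of (1) are

$$\sum_i x_i=c,\qquad x_i\ge0,\quad r_i\ge0,\quad x_ir_i=0.\tag{2}$$

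Zhang works with $\mathbf y=(\mu,s,\mathbf x)$ and $G(\mathbf y)=(\mu,\sum_ix_i-c,\Phi)$, where $\Phi_i=x_i+r_i-\sqrt{x_i^2+r_i^2+\mu^2}$. When $\|G(\mathbf y)\|\le1$, the full step in [3] is

$$\mathbf y^+=\mathbf y-G'(\mathbf y)^{-1}\big(G(\mathbf y)-\gamma\|G(\mathbf y)\|^2\,\overline{\mathbf u}\big),\tag{3}$$

with fixed $\gamma$ and $\overline{\mathbf u}$. It is accepted if it reduces $\|G\|$ by a prescribed factor. The following local estimate is standard for such methods [15].

**Lemma 3.** *Suppose that the solution $\mathbf y^*=(0,s^*,\mathbf x^*)$ has $x_i^*+r_i^*>0$ for all $i$. Then (3) takes $O(n)$ operations, with no logarithm and with no divisor or radicand vanishing at $\mathbf y^*$. Moreover, $\|\mathbf y^+-\mathbf y^*\|=O(\|\mathbf y-\mathbf y^*\|^2)$, locally uniformly in $\mathbf a$. A run of Zhang's algorithm converging to $\mathbf y^*$ has bounded arguments of $\exp$, and its error is at most $\exp(-2^{\Omega(T/n)})$ for large $T$.*

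*Proof.* The radicands are positive at $\mathbf y^*$, so $G$ is analytic there. The pair $(\partial\Phi_i/\partial s,\partial\Phi_i/\partial x_i)$ equals $(1,b_is^*)$ if $x_i^*>0$, and $(0,1)$ otherwise. Eliminating the $\mathbf x$ variables leaves a pivot of modulus $\sum_{x_i^*>0}1/(b_is^*)>0$. Hence $G'(\mathbf y^*)$ is nonsingular and the system is solved in $O(n)$ operations. Step (3) is Newton's step plus $O(\|\mathbf y-\mathbf y^*\|^2)$. It therefore converges quadratically and is eventually always accepted. □

Logarithms change the situation. The following is the classical ranking method [2, 16], arranged to use few of them.

*Algorithm 4*

*Step 0.* Sort the boxes so that $\pi_i=a_ib_i$ is nonincreasing. Put $k=1$ and $\ell_1=0$.

*Step 1.* Put $u=\big(c+\sum_{i\le k}\ell_i/b_i\big)\big/\sum_{i\le k}1/b_i$.

*Step 2.* If $k=n$ or $\pi_{k+1}\le\pi_1\exp(-u)$, return $x_i=(u-\ell_i)/b_i$ for $i\le k$ and $x_i=0$ for $i>k$.

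*Step 3.* Put $\ell_{k+1}=\ln(\pi_1/\pi_{k+1})$, increase $k$ by one, and repeat from Step 1.

**Lemma 5.** *Algorithm 4 returns $\mathbf x^*$ and takes exactly $p-1$ logarithms.*

*Proof.* Initially $u>\ell_1$. If Step 3 is reached, then $\ell_{k+1}<u$, and the next $u$ lies strictly between these two numbers. Thus $u>\ell_k\ge\dots\ge\ell_1$ at termination. The output has $k$ positive entries and satisfies (2) with $s=\pi_1\exp(-u)$. □

## 3. Lower Bound Analysis

We show that $m$ logarithms cannot be approximated very accurately by a short computation that takes only $m-1$ of them. We use three published results.

**(F1)** (Khovanskii [17, Section 1.4].) Consider $k$ equations in $k$ real unknowns, each a polynomial of degree at most two in the unknowns and their exponentials, sines, and cosines. There are at most $2^{O(k^2)}$ nondegenerate solutions at which every unknown occurring in a sine or cosine lies in $(-\pi/2,\pi/2)$.

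**(F2)** (Schottky's theorem in the form of Ahlfors [18].) If $\psi$ is holomorphic on a disc with center $z_0$ and omits $0$ and $1$, then $|\psi|\le e^{21}\max\{1,|\psi(z_0)|\}^3$ on the concentric disc of half the radius.

**(F3)** Let a nonempty set $S\subset\mathbb R^k$ be defined by sign conditions on integer polynomials of degree at most $d$, where $d\ge2$, with coefficients of at most $\tau$ bits. Let $Q$ be another such polynomial. If $\inf_SQ>0$, then $\inf_SQ\ge2^{-\tau d^{O(k)}}$.

Indeed, quantifier elimination [19, Theorem 14.16] describes $\{y:\exists v\in S,\ Q(v)\le y\}$ by univariate integer polynomials with coefficients of $\tau d^{O(k)}$ bits. The endpoint of this half-line is a root of a nonzero one of them, and Cauchy's root bound gives (F3). The set $S$ need not be closed or bounded.

*Definition 6.* A *circuit* $\Gamma$ is a list of instructions, each with a type and with earlier indices $j,k$ as arguments. A *realization* of $\Gamma$ on a disc is a list of holomorphic functions $g_1=z,g_2,\dots$ satisfying, according to the type of instruction $i\ge2$,

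$$\begin{gathered}
g_i=\text{constant},\qquad g_i=g_j\pm g_k,\qquad g_i=g_jg_k,\qquad g_ig_j=1,\\
g_i^2=g_j\ \text{ with $g_i$ zero-free},\qquad g_i=\lambda_i\exp g_j,\qquad \exp g_i=\lambda_ig_j.
\end{gathered}\tag{4}$$

The last three types are called square root, exponential, and logarithm. The constants and the factors $\lambda_i\ne0$ belong to the realization, not to the circuit. A realization is *tame* if every argument of an exponential and every result of a logarithm has imaginary part in $(-1,1)$ throughout the disc.

From now on circuits have length at most $L$, where $L\ge2$.

**Lemma 7.** *There is an integer $N=2^{O(L^2)}$, with $N\ge L$, such that in every tame realization each function $g_i-\kappa$, $\kappa\in\mathbb C$, either vanishes identically or has at most $N$ zeros counted with multiplicity.*

*Proof.* We may assume that $g_i$ is nonconstant. By Rouché's theorem, a small generic change of $\kappa$ splits any finite collection of zeros into the corresponding number of simple zeros. It therefore suffices to count simple zeros.

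Regard (4), together with $g_i=\kappa$, as a square system in complex unknowns $g_1,g_2,\dots$. The Jacobian of (4) with respect to $g_2,g_3,\dots$ is triangular with nonzero diagonal. Hence each simple zero gives a nondegenerate solution. Taking real and imaginary parts preserves nondegeneracy. By tameness, (F1) applies with $k\le2L$. □

We next describe realizations by finitely many real numbers. Call a real vector $v$ *consistent* with $\Gamma$ if $v_1\in[1,2]$, the algebraic relations in (4) hold for its entries, and the entries are nonzero at results of square roots and exponentials and at arguments of logarithms. Because the $\lambda_i$ are free, a consistent $v$ determines a unique realization near $v_1$ with $g_i(v_1)=v_i$.

Introduce an auxiliary variable $u_i=1/(2v_i)$ for each square root, and $u_i=1/v_j$ for each logarithm. Differentiation along the realization is then given by a polynomial vector field $\partial$. It has $\partial v_1=1$, vanishes on constants, follows the sum and product rules, and satisfies

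$$\begin{array}{lll}
\text{reciprocal:}&\partial v_i=-v_i^2\,\partial v_j,&\\
\text{square root:}&\partial v_i=u_i\,\partial v_j,&\partial u_i=-2u_i^3\,\partial v_j,\\
\text{exponential:}&\partial v_i=v_i\,\partial v_j,&\\
\text{logarithm:}&\partial v_i=u_i\,\partial v_j,&\partial u_i=-u_i^2\,\partial v_j.
\end{array}\tag{5}$$

There are at most $2L$ variables. Each component of $\partial$ has degree at most $3L$ and integer coefficients whose moduli sum to at most $2^L$. Thus $g_i^{(\nu)}(v_1)=\partial^\nu v_i$ is an integer polynomial of degree at most $4L\nu$, and the moduli of its coefficients sum to at most $(4L\nu2^L)^\nu$.

For integers $R\ge B\ge2$, let $S(\Gamma,R,B)$ be the set of consistent $v$ such that $|v_j|\le B$ at every argument of an exponential and

$$|\partial^\nu v_i|\le\nu!\,R^\nu|v_i|\qquad\text{for all }i\text{ and }1\le\nu\le N.\tag{6}$$

This set is semialgebraic. With the auxiliary variables included, its parameters in (F3) satisfy

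$$k\le2L,\qquad d=2^{O(L^2)},\qquad \tau=2^{O(L^2)}\ln R.\tag{7}$$

The next lemma places most runs in such a set.

**Lemma 8.** *Let $B\ge2$ be an integer and $0<\eta<1$. There is an integer $R$, with $B/\eta\le R\le(NB/\eta)^{O(L)}$, for which the following holds. Take any algorithm with one input $z\in[1,2]$ and fewer than $L$ operations on each path. For all $z$ outside a set of measure at most $\eta$, if the run is $(L,B,L)$-admissible, then $z$ and the computed numbers form a vector in $S(\Gamma,R,B)$. Here $\Gamma$ lists the input and the computation nodes of the run, a square root of zero being listed as a constant.*

*Proof.* Call $g$ *flat* on a disc if $g\equiv0$, or if $g$ is zero-free and $|g(z)/g(z')-1|\le1/(2B)$ for all $z,z'$ in the disc. For an interval $I$, let $D_I$ be the disc of radius $|I|$ about its midpoint.

We follow the algorithm one operation at a time and maintain a family of intervals with disjoint interiors. All inputs in one interval $I$ have followed the same path. The numbers computed so far extend to a tame realization on $D_I$ by flat functions that are real on $I$. To start, divide $[1,2]$ into $8B$ equal intervals, which makes $g_1=z$ flat.

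A flat function has constant sign on $I$. Hence a test has the same outcome throughout $I$, and an operation is defined either everywhere or nowhere on $I$. Drop $I$ if the next operation is undefined, or if it is $\exp g_j$ with $|g_j|>B$ throughout $I$. No admissible input is lost in this way.

Otherwise the next computed number extends to a holomorphic function $g$ on $D_I$, and the enlarged realization is tame. For an exponential, flatness and the bound $|g_j|\le B$ at one point of $I$ give $|\operatorname{Im}g_j|\le1/2$. For a logarithm, flatness gives $|\arg g_j|<1$. If $g$ is constant, it is flat and we keep $I$.

If $g$ is nonconstant, divide $I$ into $M=\lceil4NL/\eta\rceil$ equal pieces $J$. The disc of radius $2|J|$ about the midpoint $z_J$ lies in $D_I$, and each point belongs to at most four such discs. Discard the pieces whose discs contain a zero of $g$. By Lemma 7 their total length is at most $\eta|I|/L$.

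On each remaining disc put

$$\varphi=\frac{1}{2\pi\mathrm i}\log\frac{g}{g(z_J)},\qquad\varphi(z_J)=0.$$

By Lemma 7, $g$ takes the value $g(z_J)$ at most $N$ times. So $\varphi$ omits two distinct integers $j_1,j_2\in\{1,\dots,N+2\}$. Applying (F2) to $(\varphi-j_1)/(j_2-j_1)$ gives $|\varphi|=O(N^4)$ for $|z-z_J|<|J|$. Cauchy's estimate then gives

$$|g'/g|=O(N^4/|J|)\qquad\text{for }|z-z_J|<3|J|/4.$$

Divide $J$ into $M'=\lceil CN^4B\rceil$ equal intervals. For a suitable $C$, the function $g$ is flat on each of their discs. The earlier functions remain flat on these smaller discs, so the induction continues.

In total we discard length at most $\eta$. Put $R=16B(MM')^L$. Every point of a surviving interval $I$ is the center of a disc of radius $1/R$ contained in $D_I$. Flatness and Cauchy's estimate on that disc give (6). □

We now show that the finitely many conditions (6) control all degenerations of a realization. A Laurent series in $h$ will always mean one that converges near $0$ and has finitely many negative powers. The *coefficients* of a function of $(z,h)$ are those of its Laurent series in $h$, regarded as germs in $z$.

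**Lemma 9.** *Let $v(h)\in S(\Gamma,R,B)$ for small $h>0$, with entries that are Laurent series in $h$. Put $z^*=v_1(0)$, and let $g_i(z,h)$ be the realization determined by $v(h)$. Then each $g_i$ either vanishes identically or has the form*

$$g_i=h^{k_i}U_i(z,h),\qquad k_i\in\mathbb Z,\quad U_i\text{ holomorphic near }(z^*,0),\quad U_i(z^*,0)\ne0.\tag{8}$$

*In particular, if $v_i(h)\to0$, then $g_i$ contains only positive powers of $h$.*

*For $i\ge2$, let $K$ be the field generated over $\mathbb C$ by the coefficients of the arguments of instruction $i$. For a square root, exponential, or logarithm, the coefficients of $g_i$ lie in $K(\theta)$, where $\theta$ is respectively a square root, exponential, or logarithm of one element of $K$. For the other types they lie in $K$.*

*Proof.* We use induction on $i$. The variable, constants, products, and reciprocals are immediate. For a square root, $v_i^2=v_j$ shows that $k_j$ is even, and $g_i=h^{k_j/2}\sqrt{U_j}$ for a suitable branch. For an exponential, $|v_j|\le B$ and (8) show that $g_j$ is holomorphic at $(z^*,0)$. Hence

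$$g_i=v_i(h)\exp\big(g_j(z,h)-v_j(h)\big)\tag{9}$$

has the form (8). For a logarithm,

$$g_i=v_i(h)+\log U_j(z,h)-\log U_j(v_1(h),h).\tag{10}$$

The assertions about fields follow by expanding these expressions in $h$.

It remains to prove (8) for a sum, difference, or logarithm that is not identically zero. In these cases $g_i=h^kV(z,h)$, where $V$ is holomorphic near $(z^*,0)$ and $V(\cdot,0)\not\equiv0$. Suppose that $V(\cdot,0)$ has a zero of order $\nu\ge1$ at $z^*$.

On a small fixed disc about $z^*$, the realization $g_1,\dots,g_i$ is tame for all small $h>0$. Indeed, by (9) and (10), each function whose imaginary part must be bounded differs from a real number by a function that is holomorphic and zero at $(z^*,0)$. By Hurwitz's theorem, $g_i(\cdot,h)$ has at least $\nu$ zeros in this disc, and it is not identically zero. Lemma 7 gives $\nu\le N$. We may therefore use (6) with this $\nu$:

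$$\Big|\frac{\partial^\nu V}{\partial z^\nu}(v_1(h),h)\Big|\le\nu!\,R^\nu\,|V(v_1(h),h)|.$$

As $h\to0$, the left side has a positive limit and the right side tends to zero. This contradiction proves (8). □

The last ingredient is a case of Liouville's theorem [12]. We include a proof in order to count the logarithms.

**Lemma 10.** *Let $\mathbb C(z)=K_0\subset\dots\subset K_q$ be fields of meromorphic germs at a point. Suppose that $K_{j+1}=K_j(\theta_j)$, where $\theta_j$ is algebraic over $K_j$, or is an exponential or a logarithm of an element of $K_j$. Suppose that at most $m-1$ steps are logarithms. If $\alpha_1,\dots,\alpha_m$ are distinct, then some $1/(z+\alpha_i)$ has no antiderivative in $K_q$.*

*Proof.* Each $K_j$ is closed under differentiation. Let $E_j$ be the space of $\beta\in\mathbb C^m$ for which $\sum_i\beta_i/(z+\alpha_i)$ has an antiderivative in $K_j$. Taking residues gives $E_0=0$. Write $\theta=\theta_j$, and suppose that $F\in K_j(\theta)$ has $F'\in K_j$.

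If $\theta$ is algebraic over $K_j$, the normalized trace of $F$ is an antiderivative of $F'$ in $K_j$.

If $\theta=\exp u$ is transcendental, expand $F=\sum_kc_k\theta^k$ in $K_j((\theta))$. Then $F'=\sum_k(c_k'+ku'c_k)\theta^k$, so $F'=c_0'$. In these two cases $E_{j+1}=E_j$.

If $\theta$ is a transcendental logarithm, expand $F=\sum_{k\le d}c_k\theta^k$ in $K_j((1/\theta))$. Now

$$F'=\sum_k\big(c_k'+(k+1)c_{k+1}\theta'\big)\theta^k.$$

If $d\ge2$ and $c_d\ne0$, then $c_d$ and $c_{d-1}+dc_d\theta$ are constants, which forces $\theta\in K_j$. Hence $c_k=0$ for $k\ge2$, the coefficient $c_1$ is constant, and $F'=c_0'+c_1\theta'$. It follows that $\dim E_{j+1}\le\dim E_j+1$. Therefore $\dim E_q\le m-1$. □

**Theorem 11.** *Let $T\ge m\ge1$ and $B\ge2$ be integers, and let $0<\eta<1$. Consider any algorithm with input $\mathbf t\in[1,2]^m$ and answer $\mathbf f\in\mathbb R^m$. The inputs whose runs are $(T,B,m-1)$-admissible and satisfy*

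$$\max_i\big|f_i^{[T]}-\ln t_i\big|<(\eta/B)^{2^{CT^3}}\tag{11}$$

*form a set of measure at most $\eta$.*

*Proof.* Write $t_i=z+\alpha_i$, where $z=t_1$, $\alpha_1=0$, and $|\alpha_i|\le1$. For fixed $\boldsymbol\alpha$, form the following algorithm with the single input $z$. It produces the $\alpha_i$ and $t_i$ and runs the given algorithm for $T$ operations. It then computes the $m$ numbers $\ln t_i$ and the differences $d_i=f_i^{[T]}-\ln t_i$.

Apply Lemma 8 with $L=T+4m+1\le6T$ and with $\eta'=2^{-m-1}\eta$ in place of $\eta$. The inputs with $|t_i-t_j|<1/R$ for some $i\ne j$ have measure at most $m^2\eta'$. The vector $\boldsymbol\alpha$ ranges over a set of measure $2^{m-1}$, and $(m^2+2^{m-1})\eta'\le\eta$. By Fubini's theorem, it suffices to rule out (11) for an admissible input that is not exceptional in Lemma 8 and has $|t_i-t_j|\ge1/R$ for all $i\ne j$.

Let $\Gamma$ be the circuit of such an input. Its vector of values lies in the subset $S'$ of $S(\Gamma,R,B)$ defined by the further conditions

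$$1\le t_i\le2,\qquad|\alpha_i-\alpha_j|\ge1/R\quad(i\ne j).$$

Here $t_i,\alpha_i,f_i,d_i$ also name the corresponding entries of $v$. Put $Q=\sum_id_i^2$. We claim that $\inf_{S'}Q>0$.

Otherwise, semialgebraic choice gives a semialgebraic map $h\mapsto v(h)\in S'$ with $Q(v(h))\to0$ as $h\downarrow0$. By Puiseux's theorem, after replacing $h$ by a power of $h$, its entries are Laurent series. Lemma 9 now applies. The coefficients of $t_i(z,h)=z+\alpha_i(h)$ lie in $\mathbb C(z)$. The functions $f_i(z,h)$ are computed before the $m$ appended logarithms. Their coefficients therefore lie in a single tower of the kind in Lemma 10, with at most $m-1$ logarithmic steps.

By Lemma 9, each $d_i(z,h)$ contains only positive powers of $h$. Let $F_i$ be the coefficient of $h^0$ in $f_i$. Taking that coefficient in

$$\frac{\partial d_i}{\partial z}=\frac{\partial f_i}{\partial z}-\frac1{z+\alpha_i(h)}$$

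gives $F_i'=1/(z+\alpha_i(0))$ for every $i$. The numbers $\alpha_i(0)$ are distinct, contrary to Lemma 10. This proves the claim.

By (F3) and (7), every point of $S'$ satisfies

$$\ln(1/Q)\le2^{O(L^3)}\ln R\le2^{O(T^3)}\ln(B/\eta).\tag{12}$$

Since $\max_id_i^2\ge Q/m$, inequality (11) fails if $C$ is large enough. □

## 4. Consequences for Search Problems

We begin with the setting of Zhang's theorems, in which the instance is fixed and the computation continues indefinitely. Put $B_T=\lceil\exp(2^{T^3})\rceil$.

**Theorem 12.** *Fix $n,\mathbf b,c$ and an algorithm for (1). For almost every $\mathbf a\in\mathbb R^n_{++}$ with $p\ge2$, there is $T_0$ such that*

$$\|\mathbf x^{[T]}-\mathbf x^*\|\ge\exp\big(-2^{CT^3}\big)\tag{13}$$

*whenever $T\ge T_0$ and the run is $(T,B_T,p-2)$-admissible. In particular, for almost every such $\mathbf a$, the algorithm does not terminate at $\mathbf x^*$ with fewer than $p-1$ logarithms.*

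*Proof.* There are finitely many possible supports of $\mathbf x^*$. After relabeling, consider the instances with support $\{1,\dots,p\}$, and put $m=p-1$. Fix $a_p,\dots,a_n$ and integers $k_1,\dots,k_m$. Write $a_i=2^{k_i}t_i$ for $i\le m$, with $\mathbf t\in[1,2]^m$. For these instances, (2) gives

$$\ln t_i=b_ix_i^*-b_px_p^*+\ln\frac{a_pb_p}{2^{k_i}b_i},\qquad i\le m.\tag{14}$$

The last term is a constant. Substituting $\mathbf x^{[T]}$ for $\mathbf x^*$ in (14) therefore approximates every $\ln t_i$ with $O(n)$ additional arithmetic operations and constants. The error is at most $2\max_jb_j\,\|\mathbf x^{[T]}-\mathbf x^*\|$.

For large $T$ the new algorithm uses at most $2T$ operations. Apply Theorem 11 with $B=B_T$ and $\eta=2^{-T}$. For a suitable absolute $C$ and all large $T$, the admissible inputs with this support that violate (13) have measure at most $2^{-T}$. By the Borel–Cantelli lemma, almost every $\mathbf t$ belongs to only finitely many of these sets. All the sets involved are Borel. Fubini's theorem and a countable union over the $k_i$ prove the first assertion.

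A terminating run has finitely many arguments of $\exp$, and they lie in $[-B_T,B_T]$ for large $T$. This gives the second assertion. □

By Lemma 5, the number $p-2$ cannot be increased. There is also a bound for algorithms designed for one prescribed accuracy.

**Corollary 13.** *Let $n\ge2$, $b_1=\dots=b_n=1$, $c=n$, and $a_n=1$, and let $\varepsilon$ be sufficiently small. Put $B=\lceil\exp\sqrt{\ln(1/\varepsilon)}\,\rceil$. Suppose that, on a set of $(a_1,\dots,a_{n-1})\in[1,2]^{n-1}$ of measure at least $1/2$, the run is $(T,B,n-2)$-admissible and $\|\mathbf x^{[T]}-\mathbf x^*\|\le\varepsilon$. Then*

$$T+n=\Omega\big((\log\log(1/\varepsilon))^{1/3}\big).$$

*Proof.* Here $x_i^*=1+\ln a_i-\frac1n\sum_j\ln a_j>0$, so $\ln a_i=x_i^*-x_n^*$. Append these $n-1$ subtractions and apply Theorem 11 with $\eta=1/4$. This gives $\ln(1/(2\varepsilon))\le2^{C(T+n)^3}\ln(4B)$, and the result follows. □

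For the order of convergence the bounds are closer. Take $n=2$ in the preceding family, put $t=a_1$, and let $\mathbf y^*(t)$ be the solution. A *regular step* at $t_0\in(1,2)$ is a sequence of operations, without tests or logarithms, that maps $(\mathbf y,t)$ to $\mathbf y^+$. It must be defined at $(\mathbf y^*(t_0),t_0)$, with no vanishing divisor or radicand there. Exponentials may be nested freely, with no bound on their arguments. The step has *order* $q$ if

$$\|\mathbf y^+-\mathbf y^*(t)\|=O(\|\mathbf y-\mathbf y^*(t)\|^q)$$

uniformly near that point.

**Theorem 14.** *A regular step of $T\ge2$ operations has order at most $2^{CT\log T}$. For large $T$, repeating Zhang's step gives a regular step of at most $T$ operations and order $2^{\Omega(T)}$.*

*Proof.* By Lemma 3, $j$ repetitions of (3) have order $2^j$ and cost $O(j)$.

For the upper bound, fix $\mathbf y=\mathbf y^*(t_0)$ and let $t$ vary. Then $d(t)=x_1^+-x_2^+-\ln t$ is the last function of a realization of length $L=T+O(1)$. Since $\mathbf y^*(t)$ is analytic, $d(t)=O(|t-t_0|^q)$. By Lemma 10 with $m=1$, it is not identically zero.

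Gabrielov [20] proved the following. Let a polynomial and a polynomial vector field on $\mathbb C^k$ have degrees at most $\delta$, where $\delta\ge2$. On the trajectory through a nonsingular point of the field, the polynomial either vanishes identically or has order at most $(k\delta)^{O(k)}$ at that point. Apply this to the coordinate $d$ and the field (5), which is nonsingular because $\partial v_1=1$. We obtain $q\le L^{O(L)}$. □

Finally, logarithms help only because every return in (1) is exponential. Consider the concave allocation problem

$$\max\big\{t(1-\exp(-x_1))+3x_2-\tfrac12x_2^2:\ x_1+x_2=3,\ \mathbf x\ge0\big\},\qquad t\in[e,2e^2].\tag{15}$$

**Theorem 15.** *Let $T\ge1$ and $B\ge2$ be integers, and let $0<\eta<1$. For any algorithm for (15), the inputs whose runs are $(T,B,T)$-admissible and satisfy $|x_1^{[T]}-x_1^*|<(\eta/B)^{2^{CT^3}}$ have measure at most $\eta$.*

*Proof.* Optimality means $t=\Theta(x_1^*)$, where $\Theta(z)=ze^z$ and $x_1^*\in[1,2]$. Form the algorithm with input $z\in[1,2]$ that computes $e^z$ and $t=ze^z$, runs the given algorithm for $T$ operations, and computes $d=x_1^{[T]}-z$. Apply Lemma 8 with $L=T+4$ and with $\eta/23$ in place of $\eta$. Since $0<\Theta'<23$ on $[1,2]$, the exceptional values of $t$ have measure at most $\eta$. As in (12), it suffices to prove that $d^2$ has positive infimum on each resulting set $S(\Gamma,R,B)$.

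If not, choose a Laurent arc in that set along which $d\to0$. In the corresponding realization, $t(z,h)=\lambda(h)\Theta(z)$ for a Laurent series $\lambda$. The given algorithm reads only $t$. By Lemma 9, the coefficients of its answer lie in a field obtained from $\mathbb C(\Theta)$ by adjoining finitely many square roots, exponentials, and logarithms. Since $d(z,h)$ contains only positive powers of $h$, the coefficient of $h^0$ in the answer is $z$.

Thus a local inverse of $\Theta$ is an elementary function. This inverse is a branch of the Lambert function, which is not elementary by the theorem of Bronstein, Corless, Davenport, and Jeffrey [21]. □

## 5. Conclusions

For almost every instance of (1) with $p\ge2$, exactly $p-1$ logarithms are needed for finite termination. With fewer, and with bounded arguments of $\exp$, the error decreases at most doubly exponentially in $T^3$. Zhang's algorithm uses no logarithm, and near a strictly complementary solution its error already decreases doubly exponentially in $T/n$.

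The bounds do not match. The power 3 arises from the square in Khovanskii's bound and the number of variables in (F3). For regular steps on two boxes, Theorem 14 reduces the gap in cost to a logarithmic factor. We leave open whether the power 1 holds in general, and whether the restriction on the arguments of $\exp$ can be removed.
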